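\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\LN}{\mathcal{L}^N}
\newcommand{\Hm}{\mathcal{H}^{m}}
\newcommand{\mle}{\hat{\theta}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Cd}{C_{\mathrm{data}}}
\newcommand{\Cp}{C_{\mathrm{param}}}

\begin{document}

\title{The Coarea Formula behind Non-Smooth Normalized Maximum Likelihood: A Direct Proof from the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Normalized Maximum Likelihood (NML) codelength depends on an integral over the data space, which is often evaluated along the level sets of the estimator. Lau and Choi recently justified this procedure for path-differentiable Lipschitz (PDL) estimators through a coarea formula with conservative Jacobians. Their argument rests on Rademacher's theorem and on Federer's coarea theorem for general Lipschitz maps. In this work, we give a short, self-contained proof that uses neither. The chain rule shows that, on a ball around almost every point of full rank, a PDL estimator is a linear map composed with a near-isometry. The formula then follows from Tonelli's theorem and a covering estimate for null sets. The proof applies to every conservative Jacobian and every selection from it. We deduce the density of the estimator and the equality of the two expressions for the stochastic complexity, and we identify the term that must be added when the rank hypothesis fails.
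\end{abstract}

\begin{IEEEkeywords}
Minimum Description Length, Normalized Maximum Likelihood, stochastic complexity, coarea formula, conservative Jacobian, path differentiability
\end{IEEEkeywords}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{M}{odel} selection by the Minimum Description Length principle compares statistical models through the lengths of the codes they assign to the data~\cite{Grunwald}. The code of smallest worst-case regret is the Normalized Maximum Likelihood (NML) code~\cite{Shtarkov,Rissanen}. Its normalizing constant, which we call the \textit{stochastic complexity} as in~\cite{LauChoi}, is the integral of the maximized likelihood over all possible data.

Suzuki, Fukuzawa, and Yamanishi~\cite{Suzuki} used the coarea formula to move this integral to the parameter space. Negro~\cite{Negro} gives an account of the underlying density formula for locally Lipschitz statistics. Lau and Choi~\cite{LauChoi} then treated path-differentiable Lipschitz (PDL) estimators, with the derivative replaced by a selection from a conservative Jacobian in the sense of Bolte and Pauwels~\cite{BP}. The central result of their framework is the coarea formula for such selections~\cite[Thm.~2]{LauChoi}. From it they derive the density of the estimator and the well-posedness of the stochastic complexity~\cite[Thm.~3, Prop.~1]{LauChoi}, and thus the integral targeted by their samplers~\cite{LauChoi,LauChoi2}.

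Their proof is brief because it defers to Federer's coarea theorem~\cite{Federer}. That theorem covers all Lipschitz maps, which need not be close to linear, in the Lipschitz norm, on any ball. Its proofs therefore start from Rademacher's theorem and construct measurable pieces on which a linear or $C^1$ approximation is available~\cite{EG,EGH}. A separate argument is then needed to identify the conservative Jacobian with the derivative.

For a PDL estimator, this detour can be avoided. The argument that identifies the conservative Jacobian also gives a linear approximation on whole balls, and little else is needed. This paper makes two contributions.
\begin{enumerate}
\item We prove \cite[Thm.~2]{LauChoi} in full, \textbf{directly from the chain rule} (Theorem~\ref{thm:main}). We do not use Rademacher's theorem, the area or coarea theorems, rectifiability, extension theorems, or measurable selection theorems.
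\item We derive the density and complexity identities with their exact remainders (Proposition~\ref{prop:nml}). The remainders vanish under the rank hypothesis of \cite[Thm.~2]{LauChoi}. They need not vanish under the weaker level-set condition in \cite[Assumption~1]{LauChoi}.
\end{enumerate}
The individual devices in the proof are classical, and Section~\ref{sec:discussion} records their sources. The asymptotic and algorithmic results of~\cite{LauChoi} are not considered here.

\textbf{Notation and Prerequisites:} The data and parameter dimensions are $N$ and $k$, with $1\le k\le N$, and $m=N-k$. The estimator is a map $\mle:\Omega\to\R^k$ on an open set $\Omega\subseteq\R^N$. For $A\subseteq\Omega$ and $z\in\R^k$ we write
\[
A_z=A\cap\mle^{-1}(z).
\]
The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Unless another measure is named, ``null'' and ``almost every'' (a.e.) refer to Lebesgue measure, written $\LN$ on $\R^N$. For $s,t\in[0,\infty]$ and $c\ge1$, the relation $s\approx_c t$ means $t/c\le s\le ct$.

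The Hausdorff measure $\mathcal H^d(E)$ is the limit, as $\delta\downarrow0$, of the infimum of $c_d\sum_i(\operatorname{diam}E_i)^d$ over countable covers of $E$ by nonempty sets of diameter at most $\delta$. Here $c_d$ is the usual normalizing constant, and $\mathcal H^0$ is counting measure. Besides basic Lebesgue integration, we use two standard facts~\cite[Ch.~2]{EG}:
\begin{itemize}
\item[(H1)] $\mathcal H^d$ is a measure on the Borel sets, and it equals Lebesgue measure on each $d$-dimensional affine subspace.
\item[(H2)] An $L$-Lipschitz map multiplies $\mathcal H^d$ by at most $L^d$.
\end{itemize}

\section{A Direct Route to the Non-Smooth Coarea Formula}
\label{sec:proof}

This section contains the whole proof. We first linearize the estimator near almost every point. We then show that the remaining points are negligible on almost every level set, and finally compare the estimator with its linearizations.

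\subsection{Conservative Jacobians and Local Linearization}

\begin{definition}[PDL Map]
\label{def:pdl}
Let $\mle:\Omega\to\R^k$ be locally Lipschitz. Let $\D$ assign to each $x\in\Omega$ a nonempty set $\D(x)\subset\R^{k\times N}$. We call $\D$ a \textbf{conservative Jacobian} of $\mle$, and $\mle$ a \textbf{PDL map}, if the following hold.
\begin{enumerate}
\item $\D$ is locally bounded, with graph closed in $\Omega\times\R^{k\times N}$.
\item For every segment $\gamma(t)=y+t(x-y)$, $0\le t\le1$, contained in $\Omega$, and for a.e.\ $t$,
\begin{equation}
\label{eq:chain}
(\mle\circ\gamma)'(t)=G(x-y)\quad\text{for all }G\in\D(\gamma(t)).
\end{equation}
\end{enumerate}
\end{definition}

\begin{remark}[Scope of the Definition]
The chain rule is required along all absolutely continuous curves in~\cite{BP}, and at all points of all smooth paths in \cite[Def.~1]{LauChoi}. Either requirement implies~\eqref{eq:chain}. In~\cite{LauChoi}, $\D$ is the Clarke Jacobian, which has nonempty values and satisfies the first condition~\cite[Prop.~2.6.2]{Clarke}. Definition~\ref{def:pdl} therefore includes that setting.
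\end{remark}

Fix a PDL map $\mle$, a conservative Jacobian $\D$, and an arbitrary selection $G_x\in\D(x)$. No measurability of the selection is assumed. Put
\[
J(x)=\sqrt{\det(G_xG_x^T)},\quad S=\{x\in\Omega:\D(x)=\{G_x\}\}.
\]
Thus $J$ is the conservative Jacobian factor of~\cite{LauChoi}, and $J(x)>0$ exactly when $G_x$ has rank $k$.

\begin{lemma}[Linearization on Balls]
\label{lem:linear}
The set $\Omega\setminus S$ is a Borel null set. For each $a\in S$ and $\eta>0$, every sufficiently small closed ball $B$ centered at $a$ satisfies
\begin{gather}
\|G_x-G_a\|\le\eta, \label{eq:cont}\\
\|\mle(x)-\mle(y)-G_a(x-y)\|\le\eta\|x-y\| \label{eq:strict}
\end{gather}
for all $x,y\in B$.
\end{lemma}

\begin{IEEEproof}
The first condition of Definition~\ref{def:pdl} gives a compactness property: if $x_i\to x$ in $\Omega$ and $G_i\in\D(x_i)$, then a subsequence of $(G_i)$ converges to an element of $\D(x)$.

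Let $e_1,\dots,e_N$ be the standard basis. Let $F_{j,n}$ be the set of $x\in\Omega$ such that $\|Ge_j-G'e_j\|\ge1/n$ for some $G,G'\in\D(x)$. By the compactness property, $F_{j,n}$ is closed in $\Omega$. By~\eqref{eq:chain}, it meets each line parallel to $e_j$ in a set of length zero, so it is null by Tonelli's theorem. The union of these countably many sets is $\Omega\setminus S$.

For $a\in S$, the compactness property gives $G_x\to G_a$ as $x\to a$, which is~\eqref{eq:cont}. If $\gamma$ is the segment from $y$ to $x$ in $B$, the Lipschitz function $\mle\circ\gamma-G_a\gamma$ has derivative $(G_{\gamma(t)}-G_a)(x-y)$ for a.e.\ $t$. This has norm at most $\eta\|x-y\|$, and integration over $[0,1]$ gives~\eqref{eq:strict}.
\end{IEEEproof}

In particular, at each $a\in S$ the derivative $\nabla\mle(a)$ exists and equals $G_a$, and $J$ is continuous at $a$. Hence $J$ is Lebesgue measurable, and
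\[
R=\{a\in S:J(a)>0\}
\]
is a Borel set on which $J$ is continuous.

\subsection{Null Sets and Level Sets}

A level set is typically null itself, so discarding a null set from the level-set integrals needs justification. We use Eilenberg's covering argument (see~\cite{EH}) in its easiest case.

\begin{lemma}[Slices of a Null Set]
\label{lem:null}
If $Z\subset\Omega$ is null, then $\Hm(Z_z)=0$ for a.e.\ $z\in\R^k$.
\end{lemma}

\begin{IEEEproof}
Splitting $Z$ into countably many parts, we may assume that it lies in an open set $V$ on which $\mle$ is $L$-Lipschitz. For each $n\ge1$, cover $Z$ by countably many closed cubes $Q_{n,i}\subset V$ whose side lengths satisfy $\sum_i s_{n,i}^N\le1/n$. Define
\[
g_n=\sum_i s_{n,i}^m\,\ind_{\mle(Q_{n,i})}.
\]
The compact set $\mle(Q_{n,i})$ lies in a cube of side $L\sqrt N s_{n,i}$, so $\int g_n\,dz\le(L\sqrt N)^k/n$. By Fatou's lemma, $\liminf_n g_n(z)=0$ for a.e.\ $z$. For each $n$, the cubes with $z\in\mle(Q_{n,i})$ cover $Z_z$, and their diameters are at most $\sqrt N n^{-1/N}$. Therefore $\Hm(Z_z)\le c_mN^{m/2}\liminf_n g_n(z)$.
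\end{IEEEproof}

\subsection{The Coarea Identity}

\begin{theorem}[Coarea Formula with Conservative Jacobians]
\label{thm:main}
Let $u$ be Lebesgue measurable on $\Omega$, with $u\ge0$ or $uJ$ integrable. If $G_x$ has rank $k$ for a.e.\ $x$, then
\begin{equation}
\label{eq:coarea}
\int_\Omega uJ\,dx=\int_{\R^k}\biggl(\int_{\mle^{-1}(z)}u\,d\Hm\biggr)dz.
\end{equation}
The inner integral is defined for a.e.\ $z$ and is measurable in $z$. Without the rank hypothesis, the same holds with the inner integral restricted to $\{J>0\}$.
\end{theorem}

If $\Omega=\R^N$ and $\mle$ is $L$-Lipschitz, then $J\le L^k$ on $S$, so every integrable $u$ is allowed. This case, with $\D$ the Clarke Jacobian, is \cite[Thm.~2]{LauChoi}.

\begin{IEEEproof}
We prove the formula for linear maps and transfer it to $\mle$ by a near-isometry.

\textit{1. Linear Maps}

Let $G\in\R^{k\times N}$ have rank $k$. In orthonormal coordinates $(y,w)$ on $\ker G\times(\ker G)^\perp$, it takes the form $(y,w)\mapsto Mw$, where $M$ is invertible and $MM^T=GG^T$. For a Borel set $E\subseteq\R^N$, Tonelli's theorem, (H1), and the substitution $z=Mw$ give
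\begin{equation}
\label{eq:linear}
\int_{\R^k}\Hm\bigl(E\cap G^{-1}(z)\bigr)\,dz=\sqrt{\det(GG^T)}\,\LN(E),
\end{equation}
and the integrand is Borel.

\textit{2. Local Factorization}

Fix $\lambda>1$. For $a\in R$, let $G_a^+$ be a right inverse of $G_a$, and set
\[
\Psi_a(x)=x+G_a^+\bigl(\mle(x)-G_ax\bigr).
\]
Multiplying by $G_a$ gives
\begin{equation}
\label{eq:factor}
\mle=G_a\circ\Psi_a.
\end{equation}
By~\eqref{eq:strict}, the Lipschitz constant of $\Psi_a-\mathrm{id}$ on a ball centered at $a$ tends to zero with the radius. Also, $J$ is continuous and positive at $a$. Hence there is a closed ball $B_a\subset\Omega$ centered at $a$ such that, for all $x,y\in B_a$,
\begin{equation}
\label{eq:near}
\|\Psi_a(x)-\Psi_a(y)\|\approx_\lambda\|x-y\|,\quad J(x)\approx_\lambda J(a).
\end{equation}

\textit{3. Summation over Balls}

Let $A\subseteq R$ be Borel. The interiors of the balls $B_a$ cover $R$, so countably many of them do. Split $A$ accordingly into disjoint Borel sets $A^i\subseteq B_{a_i}$. The set $E^i=\Psi_{a_i}(A^i)$ is Borel, because $\Psi_{a_i}$ is a homeomorphism of $B_{a_i}$ onto a compact set. By Step~1, the function
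\[
h_\lambda(z)=\sum_i\Hm\bigl(E^i\cap G_{a_i}^{-1}(z)\bigr)
\]
is Borel, and by~\eqref{eq:factor} we have $E^i\cap G_{a_i}^{-1}(z)=\Psi_{a_i}(A^i_z)$. Apply (H2) to $\Psi_{a_i}$ and its inverse, in dimensions $m$ and $N$, and sum over $i$. With \eqref{eq:linear} and~\eqref{eq:near}, this gives
\begin{gather*}
h_\lambda(z)\approx_{\lambda^m}\Hm(A_z)\quad\text{for every }z,\\
\int_{\R^k}h_\lambda\,dz=\sum_iJ(a_i)\,\LN(E^i)\approx_{\lambda^{N+1}}\int_AJ\,dx.
\end{gather*}
The first relation shows that $z\mapsto\Hm(A_z)$ is the pointwise limit of $h_{1+1/n}$, and hence is Borel. Together, the two relations place its integral within a factor $\lambda^{N+m+1}$ of $\int_AJ\,dx$. Letting $\lambda\downarrow1$, we obtain
\begin{equation}
\label{eq:sets}
\int_AJ\,dx=\int_{\R^k}\Hm(A_z)\,dz.
\end{equation}

\textit{4. From Sets to Functions}

By \eqref{eq:sets}, linearity, and monotone convergence, \eqref{eq:coarea} holds for every nonnegative Borel function that vanishes outside $R$. Let $u\ge0$ be Lebesgue measurable. Since $\Omega\setminus S$ is null, $u\ind_{\{J>0\}}$ agrees with such a function outside a null set. Under the rank hypothesis, so does $u$ itself. A change on a null set does not affect the left side of~\eqref{eq:coarea}. By Lemma~\ref{lem:null}, for a.e.\ $z$ it affects neither the existence nor the value of the inner integral on the right. This proves both assertions for $u\ge0$. If $uJ$ is integrable, apply them to the positive and negative parts of $u$ and subtract.
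\end{IEEEproof}

\section{Information-Theoretic Consequences}
\label{sec:nml}

We now recover the NML identities. Each follows from one choice of $u$ in Theorem~\ref{thm:main}.

\subsection{Estimator Density and Stochastic Complexity}

Let the data space $\X\subseteq\Omega$ and the parameter space $\Theta\subseteq\R^k$ be Borel sets with $\mle(\X)\subseteq\Theta$. Let $\mu_\theta$ be a probability measure on $\X$ with density $p(x|\theta)$, jointly Borel in $(x,\theta)$, and let $v\ge0$ be a Borel luckiness function. Write
\[
\X^0=\{x\in\X:J(x)=0\},\qquad\X^+=\X\setminus\X^0,
\]
and define
\begin{align}
q(z|\theta)&=\int_{\X^+_z}\frac{p(x|\theta)}{J(x)}\,d\Hm(x),\label{eq:q}\\
\Cd&=\int_\X p(x|\mle(x))\,v(\mle(x))\,dx,\notag\\
\Cp&=\int_\Theta q(z|z)\,v(z)\,dz.\notag
\end{align}
By Lemmas~\ref{lem:linear} and~\ref{lem:null}, \eqref{eq:q} is defined for all $z$ outside a null set that does not depend on $\theta$.

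\begin{proposition}[Density and Well-Posedness]
\label{prop:nml}
For every $\theta\in\Theta$ and every Borel set $T\subseteq\Theta$,
\begin{equation}
\label{eq:law}
\mu_\theta(\mle\in T)=\int_Tq(z|\theta)\,dz+\mu_\theta\bigl(\X^0\cap\mle^{-1}(T)\bigr).
\end{equation}
Moreover, as an identity in $[0,\infty]$,
\begin{equation}
\label{eq:complexity}
\Cd=\Cp+\int_{\X^0}p(x|\mle(x))\,v(\mle(x))\,dx.
\end{equation}
Suppose that $G_x$ has rank $k$ for a.e.\ $x\in\X$. Then, for a.e.\ $z$, the integral~\eqref{eq:q} may be taken over the whole level set $\X_z$. In this case $q(\cdot|\theta)$ is the density of $\mle$ under $\mu_\theta$, and $\Cd=\Cp$.
\end{proposition}

\begin{IEEEproof}
Given a Borel function $\phi\ge0$ on $\X$, let $u=\phi/J$ on $\X^+$ and $u=0$ elsewhere. Theorem~\ref{thm:main} gives
\[
\int_{\X^+}\phi\,dx=\int_\Theta\biggl(\int_{\X^+_z}\frac{\phi}{J}\,d\Hm\biggr)dz.
\]
Since $\mle=z$ on $\X^+_z$, the choice $\phi(x)=p(x|\theta)\ind_T(\mle(x))$ gives~\eqref{eq:law}, and the choice $\phi(x)=p(x|\mle(x))v(\mle(x))$ gives~\eqref{eq:complexity}. Under the rank hypothesis $\X^0$ is null. Both remainders then vanish, and $\Hm(\X^0_z)=0$ for a.e.\ $z$ by Lemma~\ref{lem:null}.
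\end{IEEEproof}

\begin{remark}[Which Rank Condition Is Needed]
The last assertions are the conclusions of \cite[Thm.~3, Prop.~1]{LauChoi}. The proofs given there invoke \cite[Thm.~2]{LauChoi}, which assumes full rank $\LN$-a.e. The statements, however, refer to \cite[Assumption~1(3)]{LauChoi}, which spells out full rank only $\Hm$-a.e.\ on a.e.\ level set. This weaker condition lets \eqref{eq:q} extend over $\X_z$, but it does not remove the remainders. Appendix~\ref{app:rank} gives an example.
\end{remark}

\subsection{Consistency with Automatic Differentiation}

Bolte and Pauwels model the output of nonsmooth automatic differentiation as a selection from a conservative field, which need not be the Clarke Jacobian~\cite[Sec.~5]{BP}. Our results apply to any such selection, and the answer does not depend on it.

\begin{corollary}[Independence of the Selection]
For a.e.\ $z$ and all $\theta$, the value $q(z|\theta)$ equals the one obtained from the classical factor $\sqrt{\det(\nabla\mle\,\nabla\mle^T)}$. In particular, $\Cp$ depends neither on $\D$ nor on the selection.
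\end{corollary}

\begin{IEEEproof}
By Lemma~\ref{lem:linear}, $G_x=\nabla\mle(x)$ outside a null set. By Lemma~\ref{lem:null}, this equality holds $\Hm$-a.e.\ on a.e.\ level set.
\end{IEEEproof}

\section{Discussion}
\label{sec:discussion}

\subsection{Comparison with Earlier Proofs}

The argument in~\cite{LauChoi} has two stages, and both become shorter once their supporting proofs are counted.

\textbf{1. Identifying the Jacobian:} In~\cite{LauChoi}, Rademacher's theorem is combined with the assertion that the Clarke Jacobian is a singleton wherever the derivative exists. For a general Lipschitz map this can fail on a set of positive measure (Appendix~\ref{app:chain}), so the chain rule must enter. The required almost-everywhere statement is supplied by \cite[Thm.~1]{BP}. Its proof uses Rademacher's theorem and a countable dense family of measurable selections. Lemma~\ref{lem:linear} needs neither, because it works with the closed sets on which two elements of $\D(x)$ differ by a fixed amount.

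\textbf{2. Integrating over Level Sets:} At this stage \cite{LauChoi} cites Federer's theorem. The textbook proof~\cite[Ch.~3]{EG} uses Rademacher's theorem, a decomposition into Borel pieces on which an auxiliary map is injective and nearly linear, and a separate lemma on the measurability of $z\mapsto\Hm(A_z)$. The recent treatment~\cite{EGH}, which allows metric targets, uses $C^1$ approximation through the theorems of Rademacher, Lusin, Egorov, and Whitney, followed by an implicit function theorem. In our proof the pieces are cut from the balls that Lemma~\ref{lem:linear} has already supplied. The chart is explicit, and measurability follows from the same estimate that evaluates the integral.

These savings come from the PDL hypothesis. We do not reprove Federer's theorem for arbitrary Lipschitz maps.

\subsection{Origins of the Ingredients}

The use of Fubini's theorem along lines in Lemma~\ref{lem:linear} follows \cite[Thm.~1]{BP}. Estimate~\eqref{eq:strict} is strict differentiability. Functions that have this property a.e.\ are the essentially smooth functions of Borwein and Moors~\cite{BM}, and it is known that path-differentiable functions are among them; see \cite[Rem.~5]{BP}, which also credits Valadier. Lemma~\ref{lem:null} is a special case of Eilenberg's inequality, whose history is given in~\cite{EH}. The map $\Psi_a$ is the usual chart of the submersion theorem. Comparing with linear maps up to a factor $\lambda\downarrow1$ is Federer's method, and its presentation in~\cite{EG} is the closest earlier argument to ours. For injective maps with $N=k$, Moln\'ar, Nagy, and Szil\'agyi~\cite{MNS} used strict differentiability a.e.\ to prove a change of variables theorem within Riemann integration. Our contribution is to combine these devices so that the general Lipschitz theory is not needed.

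\section{Conclusion}

Near almost every point of full rank, a PDL estimator factors as $G_a\circ\Psi_a$, with $G_a$ linear and $\Psi_a$ nearly isometric. This reduces the coarea formula with conservative Jacobians to Tonelli's theorem and a covering estimate. The density of the estimator and the parameter-space form of the stochastic complexity follow by substitution. When the estimator loses rank on a set of positive measure, as can happen under thresholding or parameter constraints, \eqref{eq:complexity} gives the term that a level-set computation must add.

\appendices

\section{The Chain Rule Cannot Be Omitted}
\label{app:chain}

Let $N=k=1$, and let $K\subset[0,1]$ be a compact nowhere dense set of measure $\kappa>0$. The map
\[
\mle(x)=x+\int_0^x\ind_K(t)\,dt
\]
is Lipschitz and strictly increasing. Its derivative is $1$ on the dense open set $\R\setminus K$, so its Clarke Jacobian contains $1$ everywhere. At a.e.\ point of $K$ the derivative exists and equals $2$, so the Clarke Jacobian is not a singleton there. For the full-rank selection $G_x\equiv1$ and $u=\ind_{[0,1]}$, the left side of~\eqref{eq:coarea} is $1$ and the right side is $1+\kappa$. Lipschitz continuity alone therefore does not give the formula for selections from the Clarke Jacobian.

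\section{Full Rank on Almost Every Level Set Is Not Enough}
\label{app:rank}

Let $\varphi$ be the standard normal density. Take $\X=\R$, $\Theta=[-1,1]$, $p(x|\theta)=\varphi(x-\theta)$, and $v=1$. The maximum likelihood estimator is
\[
\mle(x)=\max\{-1,\min\{x,1\}\},
\]
and its Clarke Jacobian satisfies Definition~\ref{def:pdl}. For $|z|<1$ the level set is $\{z\}$, where the Clarke Jacobian is $\{1\}$. Thus the level-set condition in \cite[Assumption~1(3)]{LauChoi} holds. Nevertheless, the law of $\mle$ has atoms at $\pm1$, and
\[
\Cp=2\varphi(0),\qquad\Cd=2\varphi(0)+1.
\]
The difference is the remainder in~\eqref{eq:complexity}. Reparametrizing the model by $\sin(\pi\theta/2)$ makes the estimator $C^1$, preserves the level-set condition, and changes neither number. The example therefore persists if the chain rule is required at every point.

\end{document}
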